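\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[sort]{cite}

\newtheorem{definition}{\underline{Definition}}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{lemma}{\underline{Lemma}}
\newtheorem{proposition}{\underline{Proposition}}[section]
\newtheorem{corollary}[proposition]{\underline{Corollary}}
\newtheorem{remark}{\underline{Remark}}[section]
\newcommand{\mv}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ent}{\mathsf{h}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adv}{adv}

\begin{document}
\title{Tight Generalization Bounds for Over-the-Air Federated Meta-Learning:
Fading Limits Overfitting at Every SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
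In over-the-air federated meta-learning, devices pre-train a shared model by superimposing their updates on a wireless channel, and the model is later fine-tuned on new devices. Wen, Xing, and Simeone bounded the generalization error of such a protocol, Air-meta-pFL. Their bound scales with the model dimension and diverges as the receiver noise vanishes. This paper determines the worst-case generalization error of the same protocol up to constant factors, for any fixed participation rate and any fixed fading law with finite differential entropy, including Rayleigh fading. With $n$ devices, $N$ channel uses in total, and aggregate signal-to-noise ratio (SNR) $\gamma$, the squared error for bounded losses is of order $\min\{1,(N/n)\gamma/(1+\gamma)\}$. For sub-Gaussian losses, this order is multiplied by $1+(N/n)\log(1+\gamma)$. The upper bounds need no assumption on gradients, compression, or the estimator at the server. The main step shows that unknown fading amplitudes cap the conditional mutual information at a constant per channel use, although the ordinary mutual information is unbounded in the SNR. For bounded losses, transmit power thus trades aggregation accuracy against generalization by more than a constant factor only when $\gamma<1$.
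\end{abstract}

\section{Introduction}

Many learning systems are built in two stages: a model is pre-trained on data from many sources, and it is then fine-tuned for each user. Model-agnostic meta-learning (MAML) \cite{finn} makes the loss after fine-tuning the objective of pre-training. Meta-learning-based personalized federated learning (meta-pFL) \cite{fallah} minimizes this objective while the data stay on the devices. Since the pre-trained model is meant for devices that took no part in training, its \emph{meta-generalization error} is a central measure of performance.

Wen, Xing, and Simeone \cite{wen} introduced a wireless version of this scheme, \emph{Air-meta-pFL}, in which compressed updates are summed by a fading multiple access channel. They proved a convergence bound that improves with the signal-to-noise ratio (SNR), and a generalization bound that worsens with it. This points to a trade-off between the two goals. As they note, however, the generalization bound is generally not tight, so the extent of the trade-off is left open.

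That bound treats receiver noise as the only protection against overfitting. But the channel also multiplies each update by a random amplitude, which the protocol neither inverts nor observes. The resulting perturbation grows with the signal, and hence cannot be overcome by raising the power. It is also harder to analyze. It is not Gaussian, it acts only within the span of the transmitted vectors, and its covariance depends on the training data. In this paper, we quantify its effect and obtain the exact order of the worst-case error.

\subsection{Related Works}

The closest result is \cite[Theorem 5.1]{wen}. It combines a mutual information bound \cite{xu,jose} with a round-by-round entropy calculation of the kind introduced in \cite{pensia}. Generalization over noisy channels is also studied in \cite{yang}, for heavy-tailed interference, and in \cite{wu}, for networks with a general topology. References \cite{elkordy,scaling} use mutual information to show that aggregation over many users hides the update of each one. We are not aware of an earlier generalization bound for over-the-air learning that is shown to be tight in the SNR.

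We work with the conditional mutual information (CMI) of Steinke and Zakynthinou \cite{steinke}, which was applied to unseen federated clients in \cite{wang}. These works convert bounds on the CMI into generalization guarantees. Our task is to bound the CMI of a fading channel with feedback.

Related ideas appear in adaptive data analysis. Feldman and Steinke \cite{feldman} proved that Gaussian noise scaled to the empirical variance of a query ensures generalization. Their mechanism answers bounded scalar queries and keeps a positive noise floor. We allow unbounded vector signals, non-Gaussian weights, and arbitrarily weak additive noise. Blanc \cite{blanc} proved that subsampling alone suffices when each answer takes few values, using an argument that predicts the answers from half of the sample.

Our proofs also draw on the splitting of users into two groups behind Thomas' bound on feedback capacity \cite{thomas}, on the uniform sampling argument for leverage scores of Cohen \emph{et al.} \cite{cohen}, and on the entropy power inequality of Zamir and Feder \cite{zamir}. Our lower bound for bounded losses adapts the correlation attack of Dwork \emph{et al.} \cite{dwork}.

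\subsection{Contributions}

Let $N$ be the total number of channel uses, and let $\gamma$ be the received SNR summed over the active devices. We prove the following results.
\begin{enumerate}
\item Every protocol that does not observe the fading amplitudes has CMI at most $c_\kappa N\gamma/(1+\gamma)$. The constant $c_\kappa$ depends only on the fading law, and it is below $21$ for Rayleigh fading.
\item The resulting generalization bounds for Air-meta-pFL do not depend on the model dimension. For bounded losses, they remain finite as $\gamma\to\infty$. At low SNR, they improve on \cite{wen} by a factor of order at least the square root of the number of active devices.
\item Air-meta-pFL itself attains these bounds on smooth losses, up to constants that depend only on the participation rate and the fading law. Without fading, no nontrivial bound can be uniform in the SNR.
\end{enumerate}

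Sections~\ref{sec:model} and~\ref{sec:protocol} describe the setting and the protocol. Section~\ref{sec:gen} states the upper and lower bounds, Section~\ref{sec:trade} applies them to the trade-off, and Section~\ref{sec:conc} discusses their scope. The proofs are in the Appendix.

\section{Preliminaries and System Model}\label{sec:model}

We adopt the setting of \cite{wen}. Logarithms are natural, $\ent(\cdot)$ is differential entropy, and $[n]=\{1,\dots,n\}$.

\subsection{Preliminaries}

Device $i\in[n]$ draws a task $\mu_i\sim\tau$ and a data set $\D_i\sim\mu_i^m$, independently of the other devices. Hence $\D_1,\dots,\D_n$ are i.i.d. copies of a random data set $\D$. Each data set is split into a training part and a validation part. Given a loss $\ell$ and an inner step size $\alpha>0$, the \emph{per-task loss} of a pre-trained vector $\mv\theta\in\mathbb R^d$ is
\begin{equation}
L(\mv\theta|\D)=\frac1{m^{\rm(va)}}\sum_{Z'\in\D^{\rm(va)}}
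\ell\Big(\mv\theta-\frac{\alpha}{m^{\rm(tr)}}\sum_{Z\in\D^{\rm(tr)}}\nabla\ell(\mv\theta;Z);\,Z'\Big).
\end{equation}
The meta-training loss and the meta-test loss are, respectively,
\[
\hat F_{\D_{1:n}}(\mv\theta)=\frac1n\sum_{i=1}^nL(\mv\theta|\D_i),
\qquad \bar F_\tau(\mv\theta)=\E_{\D}[L(\mv\theta|\D)].
\]

\subsection{Communication Model}

There are $T$ rounds of $M$ real channel uses each, so that $N=MT$. A complex channel use counts as two real ones. In round $t\in\{0,\dots,T-1\}$, a uniformly random set $\mathcal I^{(t)}$ of $rn$ devices is active. After the devices compensate for their channel phases, the server receives
\begin{equation}\label{eq:channel}
\mv y^{(t)}=\sum_{i\in\mathcal I^{(t)}}|h_i^{(t)}|\,\mv x_i^{(t)}+\mv w^{(t)},
\qquad \mv w^{(t)}\sim\mathcal N(\mv 0,\sigma_n^2\Id_M),
\end{equation}
with $\sigma_n>0$. The noise is independent across rounds and of the data. The signals obey the power constraint
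$\E[\|\mv x_i^{(t)}\|^2\mid i\in\mathcal I^{(t)}]\le MP$,
and we set $\mv x_i^{(t)}=\mv 0$ for inactive devices. The downlink is noiseless. We write $\mv Y=(\mv y^{(0)},\dots,\mv y^{(T-1)})\in\mathbb R^N$.

\section{Over-the-Air Meta-Learning Protocols}\label{sec:protocol}

In Air-meta-pFL \cite[Algorithm 1]{wen}, an active device starts from the broadcast vector $\mv\theta^{(t)}$ and takes $Q$ steps of size $\eta$. Each step uses a mini-batch estimate of the MAML gradient
\begin{equation}\label{eq:maml}
\big(\Id-\alpha\nabla^2 f_i(\mv\theta)\big)\nabla f_i\big(\mv\theta-\alpha\nabla f_i(\mv\theta)\big),
\qquad f_i=\E_{Z\sim\mu_i}[\ell(\cdot\,;Z)].
\end{equation}
Let $\mv\Delta_i^{(t)}$ be the initial local vector minus the final one. With a $k$-sparsifier $\mathrm{Comp}_k$, a memory $\mv m_i^{(t)}$ that starts at zero, an $M\times d$ matrix $\mv A^{(t)}$, and an estimator $\mathcal E$, the round is
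\begin{align}
\mv g_i^{(t)}&=\mathrm{Comp}_k(\mv m_i^{(t)}+\mv\Delta_i^{(t)}), &
\mv m_i^{(t+1)}&=\mv m_i^{(t)}+\mv\Delta_i^{(t)}-\mv g_i^{(t)},\nonumber\\
\mv x_i^{(t)}&=\frac{\sqrt{\rho^{(t)}}}{\eta}\mv A^{(t)}\mv g_i^{(t)}, &
\mv\theta^{(t+1)}&=\mv\theta^{(t)}-\frac{\eta\,\mathcal E(\mv y^{(t)})}{\mu_h\sqrt{\rho^{(t)}}\,rn}.\label{eq:air}
\end{align}
Here $\mu_h$ is the mean fading amplitude. The factor $\rho^{(t)}$ is set from the average power constraint, and so does not depend on the realized data. Our upper bounds use only the following property.

\begin{definition}[Amplitude-Blind Protocol]
A protocol is \emph{amplitude-blind} if there is a random element $\Omega$, independent of the data, fading, and noise, such that: (\emph{i}) the active sets are functions of $\Omega$; (\emph{ii}) $\mv x_i^{(t)}$ is a function of $(\D_i,\Omega,\mv y^{(0)},\dots,\mv y^{(t-1)})$; and (\emph{iii}) the output $\mv\theta$ is a function of $(\Omega,\mv Y)$.
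\end{definition}

Air-meta-pFL is amplitude-blind. Indeed, let $\Omega$ contain the initialization, the active sets, the matrices $\mv A^{(t)}$, and all random seeds. By induction on $t$, the vector $\mv\theta^{(t)}$ is determined by $\Omega$ and the past channel outputs, and $\mv m_i^{(t)}$ is determined by these and $\D_i$.

\section{Generalization Analysis}\label{sec:gen}

\subsection{Meta-Generalization Error}

The quantity of interest is
$\Delta_\tau=\E[\bar F_\tau(\mv\theta)-\hat F_{\D_{1:n}}(\mv\theta)]$,
where the expectation is over the data and all randomness in training. The bound of \cite[Theorem 5.1]{wen} is
\begin{equation}\label{eq:old}
|\Delta_\tau|\le\sqrt{\frac{d\sigma^2}{n}\sum_{t=0}^{T-1}
\log\bigg(1+\frac{MP\,rn\,C_g\sum_{i\in\mathcal I^{(t)}}|h_i^{(t)}|^2}{d\,v^{(t)}\epsilon_g}\bigg)}.
\end{equation}
Here $\sigma^2$ is the sub-Gaussian parameter of the loss, and $v^{(t)}$ is the error variance of the estimator. The constants $\epsilon_g\le C_g$ are lower and upper bounds on $\E\|\mv g_i^{(t)}\|^2/\eta^2$.

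To define the CMI \cite{steinke}, let $\tilde\D=(\tilde\D_{i,b})_{i\in[n],b\in\{0,1\}}$ consist of $2n$ independent copies of $\D$, and let $U\in\{0,1\}^n$ be independent and uniform. Run the protocol on $\D_i=\tilde\D_{i,U_i}$, and set
\begin{equation}
\mathcal C=I(U;\mv Y\mid\tilde\D,\Omega).
\end{equation}

\subsection{Assumptions}

\begin{assumption}[Fading]\label{as:fading}
The amplitudes $|h_i^{(t)}|$ are i.i.d., and they are independent of the data and the noise. They have mean $\mu_h$ and second moment $\sigma_h^2\in(0,\infty)$.
\end{assumption}

\begin{assumption}[Sub-Gaussian Loss]\label{as:sg}
For all $\mv\theta\in\mathbb R^d$ and $\beta\in\mathbb R$, we have
$\E_{\D}[e^{\beta(L(\mv\theta|\D)-\bar F_\tau(\mv\theta))}]\le e^{\beta^2\sigma^2/2}$.
\end{assumption}

Both assumptions come from \cite{wen}. We do not need the conditions on gradients, smoothness, estimation error, mini-batches, and update norms that are used for \eqref{eq:old}. Define
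\begin{equation}\label{eq:params}
\gamma=\frac{rnP\sigma_h^2}{\sigma_n^2},\qquad
u=\frac Nn\cdot\frac{\gamma}{1+\gamma},\qquad
\xi=\frac Nn\log(1+\gamma).
\end{equation}
The fading law enters through its normalized entropy power $\kappa$ and the constant $c_\kappa$, given by
\begin{equation}
\kappa=\frac{e^{2\ent(|h|)}}{2\pi e\,\sigma_h^2}\in[0,1),\qquad
c_\kappa=16+\frac83\log\frac1\kappa .
\end{equation}
We set $\kappa=0$ if $|h|$ has no density. For Rayleigh fading, $\kappa=e^{1+\gamma_{\rm E}}/(8\pi)\approx0.193$, where $\gamma_{\rm E}$ is Euler's constant, and hence $c_\kappa<21$. Finally, the matrix of received SNRs in round $t$ and its \emph{effective dimension} are
\begin{equation}
\mv\Gamma_t=\frac{\sigma_h^2}{\sigma_n^2}\sum_{i=1}^n\mv x_i^{(t)}(\mv x_i^{(t)})^{\mathsf T},
\qquad d_t=\tr\big[\mv\Gamma_t(\Id+\mv\Gamma_t)^{-1}\big]\le\min\{M,rn\}.
\end{equation}

\subsection{Upper Bounds}

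\begin{theorem}[CMI under Fading]\label{th:cmi}
Let $g(s)=\frac83\log\frac{1+s}{1+\kappa s}+\frac{16s}{1+s}$. Under Assumption~\ref{as:fading}, every amplitude-blind protocol satisfies
\begin{equation}\label{eq:cmi1}
\mathcal C\le\sum_{t=0}^{T-1}\E[\tr g(\mv\Gamma_t)]\le Ng(\gamma).
\end{equation}
If $\kappa>0$, then
\begin{equation}\label{eq:cmi2}
\mathcal C\le c_\kappa\sum_{t=0}^{T-1}\E[d_t]\le c_\kappa N\frac{\gamma}{1+\gamma}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:cmi}.
\end{IEEEproof}

\begin{remark}
The proof reveals the data of some randomly chosen devices and uses them to predict the mean and covariance of each channel output. The prediction fails if a hidden device transmits strongly in a direction that the revealed devices leave almost empty. Few devices do so, but naming them would cost a logarithmic factor. Instead, we reveal $U_i$ whenever \emph{either} of the two candidate data sets would produce such a signal. If many bits are revealed, then most of the candidates responsible were not selected. These bits are therefore cheap to encode, and their cost can be absorbed into the information being bounded.
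\end{remark}

\begin{theorem}[Generalization of Air-meta-pFL]\label{th:gen}
Let Assumption~\ref{as:fading} hold with $\kappa>0$. Every amplitude-blind protocol, and in particular Air-meta-pFL, has the following properties.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:sg},
\begin{equation}\label{eq:sg}
|\Delta_\tau|\le\sigma\sqrt{\min\{2\xi,\ c_\kappa u\,(5+8\xi)\}}.
\end{equation}
\item[(b)] If $\ell$ takes values in $[0,1]$, then
\begin{equation}\label{eq:bd}
|\Delta_\tau|\le\sqrt{2c_\kappa u}=\sqrt{\frac{2c_\kappa MT}{n}\cdot\frac{\gamma}{1+\gamma}}.
\end{equation}
Moreover,
\begin{equation}\label{eq:extra}
\E\big[(\bar F_\tau(\mv\theta)-\hat F_{\D_{1:n}}(\mv\theta))^2\big]\le3c_\kappa u+\frac2n,
\qquad
\E[\bar F_\tau(\mv\theta)]\le2\E[\hat F_{\D_{1:n}}(\mv\theta)]+3c_\kappa u.
\end{equation}
\end{enumerate}
All these inequalities hold with $c_\kappa u$ replaced by $\mathcal C/n$, and in that form they also hold for $\kappa=0$.
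\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gen}.
\end{IEEEproof}

Theorem~\ref{th:gen} replaces the factor $d$ in \eqref{eq:old} by the block length $M$, or by the smaller effective dimension in \eqref{eq:cmi2}. It is also stronger without compression, where $M=d$ and $v^{(t)}=\sigma_n^2$. With the sum of the channel gains at its mean, the right-hand side of \eqref{eq:old} is then
\begin{equation}\label{eq:old2}
\sigma\sqrt{\frac Nn\log\Big(1+\frac{rnC_g}{\epsilon_g}\gamma\Big)}.
\end{equation}
The first term in \eqref{eq:sg} removes the factor $rnC_g/\epsilon_g$ from the logarithm. For example, if $r=1$ and $\gamma=1/n$, then \eqref{eq:old2} vanishes only for $N=o(n)$, whereas \eqref{eq:sg} vanishes for $N=o(n^2)$. At high SNR, \eqref{eq:old2} diverges, whereas \eqref{eq:bd} stays below $\sqrt{42N/n}$ under Rayleigh fading.

\subsection{Matching Lower Bounds}

Fix $n,r,M,T,P,\sigma_n,\alpha$, and the fading law. An \emph{instance} consists of a dimension $d$, a task distribution, a bounded loss with bounded derivatives of all orders, and the remaining inputs of Air-meta-pFL, subject to the power constraint. Let $\Delta^{\rm b}$ be the supremum of $|\Delta_\tau|$ over instances with $\ell\in[0,1]$. Let $\Delta^{\rm sg}$ be the supremum over instances that satisfy Assumption~\ref{as:sg} with $\sigma=1$. We write $\asymp$ for equality up to factors that depend only on $r$ and the fading law.

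\begin{theorem}[Worst-Case Error of Air-meta-pFL]\label{th:tight}
Let Assumption~\ref{as:fading} hold with $\kappa>0$. For all $n$, $M$, $T$, and $\gamma>0$,
\begin{equation}\label{eq:tightb}
\frac{r\mu_h^2}{10\sigma_h^2}\min\{1,\sqrt u\}\le\Delta^{\rm b}\le\min\{1,\sqrt{2c_\kappa u}\}.
\end{equation}
If $M\ge2$, as is always the case on a complex channel, then also
\begin{equation}\label{eq:tightsg}
\Delta^{\rm sg}\asymp\sqrt{\min\{1,u\}\,(1+\xi)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:tight}.
\end{IEEEproof}

The two classes of losses have the same order when $\xi\le1$. They separate at very high SNR, where a few devices can convey many bits each. This can shift an unbounded loss by a large amount, whereas each device contributes at most $1/n$ to the error of a loss in $[0,1]$.

\begin{remark}
Bound \eqref{eq:old} rests on the inequality $\Delta_\tau^2\le2\sigma^2I(\mv\theta;\D_{1:n})/n$ \cite{xu,jose}. By this inequality and \eqref{eq:tightsg}, the mutual information of our hard instances diverges as $\gamma\to\infty$. Lemma~\ref{lem:embed} below produces the same outputs, up to scaling, with a loss in $[0,1]$. Thus no sharper estimate of $I(\mv\theta;\D_{1:n})$ could yield \eqref{eq:bd}.
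\end{remark}

The next result shows that the saturation in \eqref{eq:bd} is caused by fading.

\begin{proposition}[No Saturation without Fading]\label{pr:nofading}
If $|h_i^{(t)}|\equiv1$ and $r=M=T=1$, then, for every fixed $n$ and $P$, we have $\Delta^{\rm b}\to1$ as $\sigma_n\to0$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:tight}.
\end{IEEEproof}

\section{Convergence-Generalization Trade-Off}\label{sec:trade}

Fading and receiver noise enter the convergence bound \cite[Theorem 4.1]{wen} through the error in the aggregated update. Suppose that the active devices transmit at full power. Since the amplitudes and the noise are independent of each other and of the current signals, \eqref{eq:channel} gives the normalized aggregation error
\begin{equation}\label{eq:mse}
\mathsf{MSE}=\frac1{MP}\,\E\bigg\|\frac{\mv y^{(t)}}{\mu_hrn}-\frac1{rn}\sum_{i\in\mathcal I^{(t)}}\mv x_i^{(t)}\bigg\|^2
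=\frac1{rn}\bigg(\frac{\sigma_h^2}{\mu_h^2}-1+\frac{\sigma_h^2}{\mu_h^2\gamma}\bigg).
\end{equation}
If $\kappa>0$, then $\sigma_h^2>\mu_h^2$, and so $\mathsf{MSE}\asymp(1+\gamma)/(n\gamma)$. Substituting in \eqref{eq:tightb} gives the following relation.

\begin{corollary}
Under Assumption~\ref{as:fading} with $\kappa>0$, at every SNR,
\begin{equation}
(\Delta^{\rm b})^2\asymp\min\Big\{1,\ \frac{MT}{n^2\,\mathsf{MSE}}\Big\}.
\end{equation}
\end{corollary}

For $\gamma<1$ and $u\le1$, lowering the power reduces the squared worst-case generalization error and raises the aggregation error in the same proportion. For $\gamma\ge1$, both quantities are within constant factors of their high-SNR values. The threshold $\gamma=1$ corresponds to a per-device SNR of $1/(rn)$, which is very low in a large network.

\section{Conclusion and Discussion}\label{sec:conc}

We have determined the order of the worst-case meta-generalization error of Air-meta-pFL as a function of the number of devices, the number of channel uses, and the SNR. For bounded losses, uncompensated fading keeps this error at $O(\sqrt{MT/n})$ for every transmit power.

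Three limitations remain. First, we have not found the sharp dependence on $r$ or on the fading law. Second, $c_\kappa$ is not optimized, so the logarithmic term in \eqref{eq:sg} is numerically the better bound unless $\gamma$ is very large. Third, the hard instances have $d=MT$ and a large outer step size. Neither \eqref{eq:old} nor Theorem~\ref{th:gen} restricts the step size, but the convergence theorems of \cite{wen} do. Smaller errors are possible for small models or small step sizes.

\appendix

\subsection{Important Lemmas}

Until Appendix~\ref{app:tight}, we use the normalized variables
$\mv s_{i,t}=(\sigma_h/\sigma_n)\mv x_i^{(t)}$,
$a_{i,t}=|h_i^{(t)}|/\sigma_h$, and $\mv y_t=\mv y^{(t)}/\sigma_n$. Then
\[
\mv y_t=\sum_{i=1}^na_{i,t}\mv s_{i,t}+\mv w_t,\qquad
\mv w_t\sim\mathcal N(\mv 0,\Id),\qquad
\mv\Gamma_t=\sum_{i=1}^n\mv s_{i,t}\mv s_{i,t}^{\mathsf T}.
\]
We have $\E[a_{i,t}^2]=1$, and the power constraint gives $\E[\tr\mv\Gamma_t]\le M\gamma$. Put $\bar a=\E[a_{i,t}]$. A \emph{random half} is a uniformly random subset of $[n]$, independent of all other variables.

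\begin{lemma}[Donsker--Varadhan inequality]\label{lem:dv}
Let $\Psi$ be an integrable or nonnegative function of $(X,Y,G)$. Then
$\E[\Psi]\le I(X;Y\mid G)+\log\tilde\E[e^\Psi]$.
Here $\tilde\E$ refers to the law under which $(X,G)$ and $(Y,G)$ keep their distributions, while $X$ and $Y$ are independent given $G$.
\end{lemma}

\begin{lemma}[Zamir and Feder \cite{zamir}]\label{lem:zf}
Let $\mv X$ have independent real entries with finite variances and finite differential entropies. Let $\mv X^*$ have independent Gaussian entries with $\ent(X_j^*)=\ent(X_j)$. Then $\ent(\mv A\mv X)\ge\ent(\mv A\mv X^*)$ for every matrix $\mv A$ of full row rank.
\end{lemma}

The next lemma is a standard inequality of Shearer type.

\begin{lemma}\label{lem:reveal}
Let $X=(X_1,\dots,X_n)$ have independent entries. Let $R\subseteq[n]$ be independent of $(X,Y)$, with $\Pr(i\notin R)=p$ for all $i$. Then $I(X;Y\mid R,X_R)\ge p\,I(X;Y)$.
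\end{lemma}
\begin{IEEEproof}
For $i\notin A$, independence gives $I(X_i;Y\mid X_A)=I(X_i;Y,X_A)$, which is nondecreasing in $A$. Hence, for fixed $R$,
\[
I(X;Y\mid X_R)=\sum_{i\notin R}I(X_i;Y\mid X_R,X_{<i})\ge\sum_{i\notin R}I(X_i;Y\mid X_{<i}).
\]
Average over $R$ and apply the chain rule.
\end{IEEEproof}

\begin{lemma}\label{lem:predict}
Let $R$ be a random half, and let $\hat{\mv y}_t=2\bar a\sum_{i\in R}\mv s_{i,t}$. Given the data, $\Omega$, and $\mv y_{<t}$, the vector $\mv y_t-\hat{\mv y}_t$ has mean zero and covariance $\Id+\mv\Gamma_t$.
\end{lemma}
\begin{IEEEproof}
We have $\mv y_t-\hat{\mv y}_t=\sum_i(a_{i,t}-2\bar a\mathbf 1\{i\in R\})\mv s_{i,t}+\mv w_t$. The scalar coefficients are independent and centered, and each has variance $(1-\bar a^2)+\bar a^2=1$.
\end{IEEEproof}

This yields a version of Thomas' factor-of-two bound \cite{thomas} for our channel.

\begin{lemma}\label{lem:mi}
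Every amplitude-blind protocol satisfies $I(\D_{1:n};\mv Y\mid\Omega)\le N\log(1+\gamma)=n\xi$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:reveal} and the chain rule, the left-hand side is at most
\[
2\sum_t\big[\ent(\mv y_t\mid\Omega,R,\D_R,\mv y_{<t})-\ent(\mv y_t\mid\Omega,R,\D_{1:n},\mv y_{<t})\big].
\]
The vector $\hat{\mv y}_t$ is a function of $(\Omega,R,\D_R,\mv y_{<t})$, and $\E\|\mv y_t-\hat{\mv y}_t\|^2\le M(1+\gamma)$ by Lemma~\ref{lem:predict}. The first entropy is therefore at most $\frac M2\log(2\pi e(1+\gamma))$. The second is at least $\ent(\mv w_t)=\frac M2\log(2\pi e)$.
\end{IEEEproof}

The last lemma is a regularized form of the sampling argument in \cite{cohen}.

\begin{lemma}\label{lem:lev}
Fix vectors $\mv s_1,\dots,\mv s_n$, and let $\mv\Gamma=\sum_i\mv s_i\mv s_i^{\mathsf T}$. For a random half $R'$, put $\mv W=\Id+\sum_{j\in R'}\mv s_j\mv s_j^{\mathsf T}$ and $\lambda_i=\mv s_i^{\mathsf T}\mv W^{-1}\mv s_i$. Then
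\[
\E\sum_{i\notin R'}\frac{\lambda_i}{1+\lambda_i}\le\tr[\mv\Gamma(\Id+\mv\Gamma)^{-1}].
\]
\end{lemma}
\begin{IEEEproof}
The Sherman--Morrison formula gives
$\lambda_i/(1+\lambda_i)=\mv s_i^{\mathsf T}(\mv W+\mv s_i\mv s_i^{\mathsf T})^{-1}\mv s_i$.
The map $R'\mapsto R'\cup\{i\}$ is a bijection from the sets that omit $i$ to those that contain it, and all sets are equally likely. The left-hand side thus equals
$\E\sum_{i\in R'}\mv s_i^{\mathsf T}\mv W^{-1}\mv s_i=\E[\tr(\Id-\mv W^{-1})]$.
The claim follows from $\mv W\preceq\Id+\mv\Gamma$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:cmi}}\label{app:cmi}

In Steps 1--5, we condition on a value of $(\tilde\D,\Omega)$ for which all signals have finite second moments. Almost every value has this property. Let $\mv s_{i,t}(b)$ be the signal that device $i$ would send in round $t$ with data set $\tilde\D_{i,b}$, given the actual past outputs. It is a function of $\mv y_{<t}$, and $\mv s_{i,t}=\mv s_{i,t}(U_i)$.

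\emph{Step 1: Revealing random devices.}
Let $R$ and $R'$ be independent random halves. Put
\[
\mathcal G=(R,R',U_{R\cup R'}),\qquad
\mathcal S=[n]\setminus(R\cup R'),\qquad
J=I(U;\mv Y\mid\mathcal G).
\]
Then $J\le n\log2<\infty$, and Lemma~\ref{lem:reveal} gives
\begin{equation}\label{eq:4J}
I(U;\mv Y)\le4J.
\end{equation}
Define
\[
\mv W_t=\Id+\sum_{j\in R'}\mv s_{j,t}\mv s_{j,t}^{\mathsf T},\qquad
\lambda_{i,t}(b)=\mv s_{i,t}(b)^{\mathsf T}\mv W_t^{-1}\mv s_{i,t}(b),\qquad
\lambda_{i,t}=\lambda_{i,t}(U_i).
\]
Split the devices outside $R'$ into heavy and light ones,
\[
\mathcal H_t=\{i\notin R':\lambda_{i,t}>5\},\qquad
\mathcal L_t=\{i\notin R':\lambda_{i,t}\le5\}.
\]
These sets do not depend on $R$. The quantity $3\lambda/(1+\lambda)$ is at least $5/2$ for $\lambda>5$, and at least $\lambda/2$ for $\lambda\le5$. Since $R'$ is independent of $(U,\mv Y)$, Lemma~\ref{lem:lev} gives
\begin{equation}\label{eq:budget}
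\E\Big[\frac52|\mathcal H_t|+\frac12\sum_{i\in\mathcal L_t}\lambda_{i,t}\Big]\le3\E[d_t].
\end{equation}

\emph{Step 2: Flagging devices.}
We \emph{flag} a device $i\in\mathcal S$ in the first round $t$, if there is one, in which $\max_b\lambda_{i,t}(b)>5$. Let $b_i$ be the smallest $b$ with $\lambda_{i,t}(b)>5$ in that round, and let $B_t$ be the set of devices flagged in round $t$. Both $B_t$ and $(b_i)_{i\in B_t}$ are functions of $(\mathcal G,\mv y_{<t})$.

Let $K_1$ count the flagged devices with $U_i=b_i$, and let $K_0$ count the other flagged devices. A device counted by $K_1$ is heavy in the round in which it is flagged, so
\begin{equation}\label{eq:K1}
K_1\le\sum_t|\mathcal H_t|.
\end{equation}
Put $\mathcal F_t=(\mathcal G,\mv y_{<t},U_{B_0},\dots,U_{B_t})$. The chain rule gives
\begin{align*}
J&\le I(U;U_{B_0},\mv y_0,\dots,U_{B_{T-1}},\mv y_{T-1}\mid\mathcal G)\\
&\le\sum_tH(U_{B_t}\mid\mathcal G,\mv y_{<t})+\sum_tI(U;\mv y_t\mid\mathcal F_t).
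\end{align*}
Each entropy is at most the cross-entropy with respect to the product law that gives probability $1/8$ to $U_i=b_i$. Therefore,
\begin{equation}\label{eq:chain}
J\le\E[K_1]\log8+\E[K_0]\log\tfrac87+\sum_tI(U;\mv y_t\mid\mathcal F_t).
\end{equation}

\emph{Step 3: Absorbing $K_0$.}
Apply Lemma~\ref{lem:dv} to $(U,\mv Y,\mathcal G)$ with $\Psi=K_0\log\frac74-K_1\log4$. The flagged set and the values $b_i$ are functions of $(\mathcal G,\mv Y)$. Under $\tilde\E$, the bits $U_{\mathcal S}$ are uniform given $(\mathcal G,\mv Y)$. Each flagged device hence contributes a factor $\frac12\cdot\frac74+\frac12\cdot\frac14=1$ to $\tilde\E[e^\Psi\mid\mathcal G,\mv Y]$. It follows that
$\E[K_0]\log\frac74\le J+\E[K_1]\log4$.
Since $(8/7)^4<7/4$, we obtain
\begin{equation}\label{eq:absorb}
\E[K_0]\log\tfrac87\le\tfrac14J+\tfrac14\E[K_1]\log4.
\end{equation}
Now $\log8+\frac14\log4=\frac72\log2<\frac52$, so \eqref{eq:K1}--\eqref{eq:absorb} yield
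\begin{equation}\label{eq:34J}
\frac34J\le\sum_t\Big(\frac52\E|\mathcal H_t|+I(U;\mv y_t\mid\mathcal F_t)\Big).
\end{equation}

\emph{Step 4: Information in one round.}
Consider a device $i\notin R'$. If $i\in R$, or if $i$ has been flagged by round $t$, then $\mathcal F_t$ contains $U_i$. Otherwise, $\lambda_{i,t}(b)\le5$ for both values of $b$, and $i$ is light. Thus $\mathcal F_t$ determines $\mathcal H_t$, and also the matrix
\[
\mv V_t=\mv W_t+\sum_{i\in\mathcal H_t}\mv s_{i,t}\mv s_{i,t}^{\mathsf T}
=\Id+\mv\Gamma_t-\sum_{i\in\mathcal L_t}\mv s_{i,t}\mv s_{i,t}^{\mathsf T}.
\]
It also determines $\hat{\mv y}_t=2\bar a\sum_{i\in R}\mv s_{i,t}$. Bounding entropy by the cross-entropy with respect to $\mathcal N(\hat{\mv y}_t,\mv V_t)$ gives
\[
\ent(\mv y_t\mid\mathcal F_t)\le\frac12\E\big[\log\det(2\pi\mv V_t)
+(\mv y_t-\hat{\mv y}_t)^{\mathsf T}\mv V_t^{-1}(\mv y_t-\hat{\mv y}_t)\big].
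\]
To evaluate the quadratic term, condition on $(U,\mv y_{<t},R')$. This fixes $\mv V_t$, while $R$ remains a random half. By Lemma~\ref{lem:predict}, the conditional mean of this term is
\[
\tr[\mv V_t^{-1}(\Id+\mv\Gamma_t)]
=M+\sum_{i\in\mathcal L_t}\mv s_{i,t}^{\mathsf T}\mv V_t^{-1}\mv s_{i,t}
\le M+\sum_{i\in\mathcal L_t}\lambda_{i,t},
\]
where we used $\mv V_t\succeq\mv W_t$. Since also $\mv V_t\preceq\Id+\mv\Gamma_t$,
\begin{equation}\label{eq:hup}
\ent(\mv y_t\mid\mathcal F_t)\le\frac12\E\Big[\log\det\big(2\pi e(\Id+\mv\Gamma_t)\big)+\sum_{i\in\mathcal L_t}\lambda_{i,t}\Big].
\end{equation}

Given $(U,\mathcal F_t)$, the signals are fixed, while the amplitudes and the noise of round $t$ keep their original joint law. A Gaussian variable with the same entropy as $a_{i,t}$ has variance $\kappa$. Lemma~\ref{lem:zf}, applied with the matrix $[\mv s_{1,t},\dots,\mv s_{n,t},\Id]$, gives
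\begin{equation}\label{eq:hlow}
\ent(\mv y_t\mid U,\mathcal F_t)\ge\frac12\E\big[\log\det\big(2\pi e(\Id+\kappa\mv\Gamma_t)\big)\big].
\end{equation}
For $\kappa=0$, this holds because the left-hand side is at least $\ent(\mv w_t)$.

\emph{Step 5: Combining the bounds.}
Subtract \eqref{eq:hlow} from \eqref{eq:hup}, insert the result in \eqref{eq:34J}, and apply \eqref{eq:budget}. This gives
\[
\frac34J\le\sum_t\E\Big[\frac12\log\frac{\det(\Id+\mv\Gamma_t)}{\det(\Id+\kappa\mv\Gamma_t)}+3d_t\Big].
\]
Multiplying by $16/3$ and using \eqref{eq:4J}, we get $I(U;\mv Y)\le\sum_t\E[\tr g(\mv\Gamma_t)]$.

Averaging over $(\tilde\D,\Omega)$ proves the first inequality in \eqref{eq:cmi1}. For $\kappa>0$ and $v=s/(1+s)$, the weighted AM--GM inequality gives
$(1+\kappa s)/(1+s)=1-v+\kappa v\ge\kappa^v$.
Hence $g(s)\le c_\kappa s/(1+s)$, which proves the first inequality in \eqref{eq:cmi2}.

Finally, $g(s)$ and $s/(1+s)$ are increasing and concave, since the derivative of $\log\frac{1+s}{1+\kappa s}$ is $\frac{1-\kappa}{(1+s)(1+\kappa s)}$. The average of the $N$ eigenvalues of $\mv\Gamma_0,\dots,\mv\Gamma_{T-1}$ has expectation at most $\gamma$. Jensen's inequality gives the two remaining bounds.

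\subsection{Proof of Theorem~\ref{th:gen}}\label{app:gen}

By Theorem~\ref{th:cmi}, it suffices to prove the claims with $\mathcal C/n$ in place of $c_\kappa u$. We use the standard facts that a centered $v$-sub-Gaussian variable $X$ satisfies
\begin{equation}\label{eq:sgfacts}
\E[X^2]\le v,\qquad \E[e^{sX^2/(2v)}]\le(1-s)^{-1/2}\quad\text{for }0\le s<1.
\end{equation}
Let $\D_i'=\tilde\D_{i,1-U_i}$. These data sets are i.i.d. and independent of $(\D_{1:n},\Omega,\mv Y)$. Put
\[
e_i=L(\mv\theta|\D_i)-\bar F_\tau(\mv\theta),\qquad
e_i'=L(\mv\theta|\D_i')-\bar F_\tau(\mv\theta),\qquad
\delta_i=e_i'-e_i.
\]
Then $n\Delta_\tau=-\E\sum_ie_i=\E\sum_i\delta_i$.

\emph{Part (a).}
First apply Lemma~\ref{lem:dv} to $(\D_{1:n},\mv Y,\Omega)$, and bound the information by Lemma~\ref{lem:mi}. The choice $\Psi=\sum_ie_i^2/(4\sigma^2)$, with $s=1/2$ in \eqref{eq:sgfacts}, gives
\begin{equation}\label{eq:e2}
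\E\sum_ie_i^2\le n\sigma^2(4\xi+2\log2).
\end{equation}
The choice $\Psi=-\beta\sum_ie_i$ gives $\beta\Delta_\tau\le\xi+\beta^2\sigma^2/2$ for all real $\beta$. Hence $\Delta_\tau^2\le2\sigma^2\xi$.

Next apply Lemma~\ref{lem:dv} to $(U,\mv Y,(\tilde\D,\Omega))$. Under $\tilde\E$, given $(\mv Y,\tilde\D,\Omega)$, the variables $\delta_i$ have fixed magnitudes and independent fair signs. Since $\cosh x\le e^{x^2/2}$, the choice $\Psi=\sum_i(\beta\delta_i-\beta^2\delta_i^2/2)$ has $\tilde\E[e^\Psi]\le1$. Thus
$\beta n\Delta_\tau\le\mathcal C+\frac{\beta^2}2\E\sum_i\delta_i^2$ for all real $\beta$, and so
\begin{equation}\label{eq:selfnorm}
n^2\Delta_\tau^2\le2\,\mathcal C\,\E\sum_i\delta_i^2.
\end{equation}
Given $(\D_{1:n},\mv\theta)$, the variable $e_i'$ is centered and has variance at most $\sigma^2$. Therefore $\E[\delta_i^2]\le\sigma^2+\E[e_i^2]$. Since $2+4\log2<5$, inequalities \eqref{eq:e2} and \eqref{eq:selfnorm} give $\Delta_\tau^2\le\sigma^2(\mathcal C/n)(5+8\xi)$.

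\emph{Part (b).}
We follow the arguments of \cite{steinke}. Since $|\delta_i|\le1$, \eqref{eq:selfnorm} gives \eqref{eq:bd}.

For the other two claims, we again apply Lemma~\ref{lem:dv} to $(U,\mv Y,(\tilde\D,\Omega))$. Under $\tilde\E$, the average $\bar\delta=\frac1n\sum_i\delta_i$ is centered and $(1/n)$-sub-Gaussian. The choice $\Psi=n\bar\delta^2/3$, with $s=2/3$ in \eqref{eq:sgfacts}, gives $\E[\bar\delta^2]\le(3\mathcal C+2)/n$. Since $\E[\bar\delta\mid\D_{1:n},\mv\theta]=\bar F_\tau(\mv\theta)-\hat F_{\D_{1:n}}(\mv\theta)$, Jensen's inequality proves the first claim in \eqref{eq:extra}.

For the second claim, take $\Psi=\frac13\sum_i(L(\mv\theta|\D_i')-2L(\mv\theta|\D_i))$. The convex function $\frac12(e^{(x-2y)/3}+e^{(y-2x)/3})$ is at most $1$ at the four corners of $[0,1]^2$, and hence on the whole square. Thus $\tilde\E[e^\Psi]\le1$ and $\E[\Psi]\le\mathcal C$, as required.

\subsection{Proofs of Theorem~\ref{th:tight} and Proposition~\ref{pr:nofading}}\label{app:tight}

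The upper bound in \eqref{eq:tightb} follows from \eqref{eq:bd} and $|\Delta_\tau|\le1$. For the upper bound in \eqref{eq:tightsg}, use the first term of \eqref{eq:sg} if $u\ge1$, and the second otherwise.

For the lower bounds, we first show that Air-meta-pFL can reproduce any fixed signaling rule. A \emph{scheme} consists of a random variable $Z$ on a finite set $\mathcal Z$ and a map $\mv c:\mathcal Z\to\mathbb R^N$. The $T$ blocks $\mv c^{(t)}\in\mathbb R^M$ of this map must satisfy $\E\|\mv c^{(t)}(Z)\|^2\le MP$. Let $Z_0,\dots,Z_n$ be independent copies of $Z$, and let $\mv Y$ be the output of \eqref{eq:channel} when each active device $i$ sends $\mv c^{(t)}(Z_i)$. For a bounded measurable \emph{test} $\phi:\mathbb R^N\times\mathcal Z\to\mathbb R$, put
\[
\adv(\phi)=\E[\phi(\mv Y,Z_1)]-\E[\phi(\mv Y,Z_0)].
\]

\begin{lemma}\label{lem:embed}
If $\phi$ takes values in $[0,1]$, then $\Delta^{\rm b}\ge\adv(\phi)$. If $\phi(\mv y,Z)$ is $1$-sub-Gaussian for every $\mv y$, then $\Delta^{\rm sg}\ge\adv(\phi)$.
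\end{lemma}
\begin{IEEEproof}
Convolve $\phi(\cdot,z)$ with a narrow Gaussian kernel. This preserves the range condition and, by Jensen's inequality, the sub-Gaussian condition. The convolutions converge to $\phi$ almost everywhere, and $\mv Y$ has a density, so $\adv(\phi)$ changes arbitrarily little. We may thus assume that $\phi$ has bounded derivatives of all orders.

Choose smooth functions $\zeta:\mathbb R\to\mathbb R$ and $\chi:\mathbb R\to[0,1]$ such that $\zeta(s)=s$ and $\chi(s)=0$ for $|s|\le1$, while $\zeta(s)=0$ and $\chi(s)=1$ for $|s|\ge2$. For small $\varepsilon>0$, let $d=N$ and
\begin{equation}\label{eq:hardloss}
\ell(\mv\varphi;z)=\varepsilon\sum_{j=1}^Nc_j(z)\zeta(\varphi_j)+\chi(\varepsilon\varphi_N)\,\phi(-\varepsilon^2\mv\varphi,z),
\end{equation}
where $c_j$ is the $j$th coordinate of $\mv c$. Let $\mu_i$ be the point mass at $Z_i$, so that all mini-batch estimates are exact. Since $\|\nabla\ell\|=O(\varepsilon)$ uniformly,
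\begin{equation}\label{eq:approx}
L(\mv\theta|\D_i)=\chi(\varepsilon\theta_N)\,\phi(-\varepsilon^2\mv\theta,Z_i)+O(\varepsilon)
\end{equation}
uniformly in $\mv\theta$ and $Z_i$. Run Air-meta-pFL with
\[
\mv\theta^{(0)}=\mv 0,\quad Q=1,\quad k=d,\quad \rho^{(t)}=\varepsilon^{-2},\quad \eta=\mu_hrn\,\varepsilon^{-3}.
\]
Let $\mv A^{(t)}$ select the coordinates in block $t$, and let the estimator be $\mathcal E(\mv y^{(t)})=(\mv A^{(t)})^{\mathsf T}\mv y^{(t)}$.

By \eqref{eq:air}, round $t$ adds $-\varepsilon^{-2}\mv y^{(t)}$ to block $t$ and changes nothing else. Blocks $t,\dots,T-1$ of $\mv\theta^{(t)}$, which include coordinate $N$, are therefore zero. For small $\varepsilon$, the inner step moves every coordinate by less than $1/2$. Near $\mv\theta^{(t)}$ and near the adapted point, the second term of \eqref{eq:hardloss} then vanishes, and the first term is linear in block $t$. It follows that block $t$ of \eqref{eq:maml} equals $\varepsilon\mv c^{(t)}(Z_i)$. The memory stays zero because $k=d$. Hence $\mv x_i^{(t)}=\mv c^{(t)}(Z_i)$, the power constraint holds, and $\mv\theta^{(T)}=-\varepsilon^{-2}\mv Y$.

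The last coordinate $Y_N$ of $\mv Y$ is almost surely nonzero, so $\chi(-Y_N/\varepsilon)\to1$ as $\varepsilon\to0$. By \eqref{eq:approx}, bounded convergence, and symmetry among the devices, $\Delta_\tau\to-\adv(\phi)$.

It remains to meet the constraints on the loss exactly. Fix a small $\epsilon'>0$, apply the construction to $(1-2\epsilon')\phi$, and add $\epsilon'$ to $\ell$. For small $\varepsilon$, the loss lies in $[0,1]$ in the first case. In the second case, \eqref{eq:approx} gives Assumption~\ref{as:sg} with $\sigma=1-2\epsilon'+O(\varepsilon)\le1$, because the parameter $\sigma$ is subadditive. Let $\varepsilon\to0$ and then $\epsilon'\to0$.
\end{IEEEproof}

\emph{Lower bound in \eqref{eq:tightb}.}
Let $Z$ be uniform on $\{\pm1\}^N$, and put
\[
\mv c(z)=\sqrt P\,z,\qquad
\phi(\mv y,z)=\frac{1+\tanh(\beta\langle\mv y,z\rangle)}2,\qquad
\beta^{-2}=2N\sigma_n^2(1+\gamma).
\]
By symmetry, $\E[\phi(\mv Y,Z_0)]=1/2$. Write $\beta\langle\mv Y,Z_1\rangle=X+W$, where
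\[
X=\beta M\sqrt P\sum_t\mathbf 1\{1\in\mathcal I^{(t)}\}\,|h_1^{(t)}|\ge0
\]
is the contribution of the signal of device $1$. Condition on the active sets and on the amplitudes of device $1$. Then $X$ is fixed, and $W$ is symmetric with second moment at most $\beta^2N(rnP\sigma_h^2+\sigma_n^2)=1/2$. For $x\ge0$,
\[
\frac{\tanh(x+w)+\tanh(x-w)}2=\frac{\tanh x\,(1-\tanh^2w)}{1-\tanh^2x\,\tanh^2w}\ge(1-w^2)\tanh x.
\]
Using $\tanh x\ge x/(1+x)$ and then the Cauchy--Schwarz inequality, we obtain
\[
\adv(\phi)\ge\frac14\E[\tanh X]\ge\frac14\E\Big[\frac X{1+X}\Big]\ge\frac14\cdot\frac{(\E X)^2}{\E X+\E[X^2]}.
\]
Let $\omega=r\mu_h^2/\sigma_h^2\le1$. Then $(\E X)^2=\beta^2N^2Pr^2\mu_h^2=\omega u/2$. Minkowski's inequality gives $\E[X^2]\le\beta^2N^2Pr\sigma_h^2=u/2$. Therefore,
\[
\adv(\phi)\ge\frac\omega4\cdot\frac{\sqrt u}{\sqrt2+\sqrt u}\ge\frac\omega{10}\min\{1,\sqrt u\},
\]
and Lemma~\ref{lem:embed} completes the proof of \eqref{eq:tightb}.

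\emph{Lower bound in \eqref{eq:tightsg}.}
Since $\Delta^{\rm sg}\ge\Delta^{\rm b}$, it remains to bound $(\Delta^{\rm sg})^2$ below by a constant multiple of $\xi\min\{1,u\}$. We use random access with phase modulation, which a positive amplitude does not disturb.

As $|h|$ has a density, there is an $a_0\in(0,1]$ with $\Pr(|h|<a_0\sigma_h)\le1/12$. Put
\[
p_0=\frac{a_0^2}{12},\qquad p=\frac{p_0\min\{1,\gamma\}}n,\qquad
q=1+\big\lfloor\tfrac12\log_2\max\{1,\gamma\}\big\rfloor,
\]
so that $\max\{1,\gamma\}<4^q\le4\max\{1,\gamma\}$. In each round, form $\lfloor M/2\rfloor$ disjoint pairs of channel uses, called slots. There are at least $N/3$ slots in total.

The variable $Z$ consists of a set $\mathcal A$ of slots, each included independently with probability $p$, and of an independent uniform word $\mv v_j\in\{\pm1\}^q$ for each slot $j$. In a slot $j\in\mathcal A$, the device encodes $\mv v_j$ as one of $2^q$ equally spaced points on the circle of radius $\sqrt{2P/p}$. Elsewhere, it sends zero. Its expected energy per round is at most $MP$. Let $\hat{\mv v}_j(\mv y)$ be the word whose point is closest in angle to the output in slot $j$, and define
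\[
\phi(\mv y,z)=\frac1{\sqrt{q|\mathcal A|}}\sum_{j\in\mathcal A}\langle\hat{\mv v}_j(\mv y),\mv v_j\rangle,
\]
with $\phi=0$ if $\mathcal A$ is empty. For fixed $\mv y$ and $\mathcal A$, this is a normalized sum of independent fair signs. Thus $\phi(\mv y,Z)$ is centered and $1$-sub-Gaussian.

Now condition on the set $\mathcal A$ of device $1$, and take $j\in\mathcal A$. If device $1$ is inactive in the corresponding round, then $\hat{\mv v}_j$ is independent of $\mv v_j$, and their inner product has mean zero. If it is active, consider three events:
\begin{itemize}
\item another device transmits in slot $j$, which has probability at most $np\le1/12$;
\item the amplitude of device $1$ is below $a_0\sigma_h$, which has probability at most $1/12$;
\item the noise in slot $j$ has squared norm at least $24\sigma_n^2$, which has probability at most $1/12$ by Markov's inequality.
\end{itemize}
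Suppose that none of them occurs. Since $\sin(\pi/2^q)\ge2^{1-q}$, the squared distance from the noiseless output to the boundary of its decision region is at least
\[
a_0^2\sigma_h^2\cdot\frac{2P}p\cdot\frac4{4^q}
\ge\frac{2a_0^2\sigma_h^2Pn}{p_0\gamma}=\frac{24\sigma_n^2}r\ge24\sigma_n^2,
\]
and so $\hat{\mv v}_j=\mv v_j$. It follows that $\E[\langle\hat{\mv v}_j,\mv v_j\rangle\mid\mathcal A]\ge r(\frac34q-\frac14q)=rq/2$. Hence $\adv(\phi)\ge\frac r2\sqrt q\,\E\sqrt{|\mathcal A|}$.

The variable $|\mathcal A|$ is binomial with mean $\nu\ge p_0u/3$. H\"older's inequality gives
\[
\E\sqrt{|\mathcal A|}\ge\frac{\nu^{3/2}}{(\E[|\mathcal A|^2])^{1/2}}\ge\frac{\nu}{\sqrt{1+\nu}}.
\]
We also have $qu\ge\xi/6$. For $\gamma\le1$, this follows from $\log(1+\gamma)\le2\gamma/(1+\gamma)$. For $\gamma>1$, it follows from $\log(1+\gamma)\le3q$ and $\gamma/(1+\gamma)\ge1/2$. Therefore,
\[
\adv(\phi)^2\ge\frac{r^2q}4\cdot\frac{p_0^2u^2}{9(1+u)}\ge\frac{r^2p_0^2}{432}\,\xi\min\{1,u\}.
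\]
Lemma~\ref{lem:embed} completes the proof of Theorem~\ref{th:tight}.

\emph{Proof of Proposition~\ref{pr:nofading}.}
Let $Z$ be uniform on $[K]$, and let $c(z)=\sqrt P(n+1)^{z-K}$. After rescaling, the digits of $\sum_ic(Z_i)$ in base $n+1$ are the multiplicities of the values $1,\dots,K$ among $Z_1,\dots,Z_n$. Decoding the output to the nearest possible sum thus recovers the set $\{Z_1,\dots,Z_n\}$ with probability tending to one as $\sigma_n\to0$. Let $\phi(y,z)$ indicate that $z$ lies in the decoded set. Then $\liminf_{\sigma_n\to0}\adv(\phi)\ge1-n/K$. Apply Lemma~\ref{lem:embed} and let $K\to\infty$.

\begin{thebibliography}{99}

\bibitem{finn} C. Finn, P. Abbeel, and S. Levine, ``Model-agnostic meta-learning for fast adaptation of deep networks,'' in \emph{Proc. ICML}, 2017.

\bibitem{fallah} A. Fallah, A. Mokhtari, and A. Ozdaglar, ``Personalized federated learning with theoretical guarantees: A model-agnostic meta-learning approach,'' in \emph{Proc. NeurIPS}, 2020.

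\bibitem{wen} H. Wen, H. Xing, and O. Simeone, ``Pre-training and personalized fine-tuning via over-the-air federated meta-learning: Convergence-generalization trade-offs,'' arXiv:2406.11569, 2024.

\bibitem{xu} A. Xu and M. Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{Proc. NeurIPS}, 2017.

\bibitem{jose} S. T. Jose and O. Simeone, ``Information-theoretic generalization bounds for meta-learning and applications,'' \emph{Entropy}, vol. 23, no. 1, 2021.

\bibitem{pensia} A. Pensia, V. Jog, and P.-L. Loh, ``Generalization error bounds for noisy, iterative algorithms,'' in \emph{Proc. IEEE ISIT}, 2018.

\bibitem{yang} H. H. Yang, Z. Chen, T. Q. S. Quek, and H. V. Poor, ``Revisiting analog over-the-air machine learning: The blessing and curse of interference,'' arXiv:2107.11733, 2021.

\bibitem{wu} Z. Wu, Z. Xu, H. Yu, and J. Liu, ``Information-theoretic generalization analysis for topology-aware heterogeneous federated edge learning over noisy channels,'' arXiv:2310.16407, 2023.

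\bibitem{elkordy} A. R. Elkordy, J. Zhang, Y. H. Ezzeldin, K. Psounis, and S. Avestimehr, ``How much privacy does federated learning with secure aggregation guarantee?'' arXiv:2208.02304, 2022.

\bibitem{scaling} ``Rethinking federated learning over the air: The blessing of scaling up,'' arXiv:2508.17697, 2025.

\bibitem{steinke} T. Steinke and L. Zakynthinou, ``Reasoning about generalization via conditional mutual information,'' in \emph{Proc. COLT}, 2020.

\bibitem{wang} Z. Wang, C. Long, and Y. Mao, ``Generalization in federated learning: A conditional mutual information framework,'' in \emph{Proc. ICML}, 2025.

\bibitem{feldman} V. Feldman and T. Steinke, ``Calibrating noise to variance in adaptive data analysis,'' in \emph{Proc. COLT}, 2018.

\bibitem{blanc} G. Blanc, ``Subsampling suffices for adaptive data analysis,'' arXiv:2302.08661, 2023.

\bibitem{thomas} J. A. Thomas, ``Feedback can at most double Gaussian multiple access channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 33, no. 5, 1987.

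\bibitem{cohen} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, ``Uniform sampling for matrix approximation,'' in \emph{Proc. ITCS}, 2015.

\bibitem{zamir} R. Zamir and M. Feder, ``A generalization of the entropy power inequality with applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 5, 1993.

\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, ``Preserving statistical validity in adaptive data analysis,'' in \emph{Proc. ACM STOC}, 2015.

\end{thebibliography}
\end{document}
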